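# Online Change Point Detection for Linear Dynamical Systems That Are Never Exactly Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing finite-sample guarantees for least squares change point detection in linear dynamical systems require the system matrices to be exactly constant between well-separated changes. We ask how constant they have to be. We let the matrices fluctuate deterministically at every step with root mean square size $\epsilon$, and assume only that the second moment of the state is at most $\beta$, in units of the noise variance. Standard arguments bound the resulting bias of least squares by $\epsilon\sqrt\beta$. We prove that the bias is in fact of second order: up to sampling noise, least squares on a trimmed window returns the time average of the matrices with error $O(\min\{\epsilon\sqrt\beta,\epsilon^2\beta\})$. This gives a detector for jumps above the level $\epsilon+\min\{\epsilon\sqrt\beta,\epsilon^2\beta\}$. For delays up to nearly $\beta$, we show that no detector improves this level by more than an absolute constant. The second-order law fails if the fluctuations may depend on the state.

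## 1 Introduction

Online change point detection (CPD) for a dynamical system aims to report a change in its dynamics soon after it happens, with few false alarms. Xin, Chiu and Sundaram [1] gave finite-sample guarantees for unknown linear systems by comparing least squares estimates from two adjacent windows. They count every change in the system matrices as a change point, however small, and their detection guarantee requires about four window lengths without any change on either side. A system whose parameters wobble slightly at every step is therefore not covered.

One might hope to handle a wobble of size $\epsilon$ by adding a multiple of $\epsilon$ to the threshold. This fails when some state is large. In the example of Section 5, a zero-mean wobble of size $0.01$ in one entry moves the estimate of a different entry by $0.5$. Large states arise naturally: the aircraft model in [1] has an altitude state that integrates the others. The second moment bound $\beta$ affects the required window length in [1] only logarithmically, but we will see that it determines how much fluctuation can be tolerated.

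Several papers bound the bias of least squares under varying parameters. Sliding windows are analyzed under a total variation budget for bandits in [2]. The paper [3] does the same for least squares on linear systems, assuming sequential strong stability. Total variation grows with the window length when the parameters fluctuate persistently. For data pooled from two systems at distance $\epsilon$, [4, Theorem 1] gives a bias of order $\epsilon\beta$ in our notation, and the Cauchy–Schwarz inequality improves this to $\epsilon\sqrt\beta$. All of these bounds are of first order. Second-order effects of zero-mean parameter oscillations are familiar from averaging theory [5], and neglected shifts are known to distort autoregressive estimates [6], but those results are asymptotic.

On the detection side, [7] tests whether a change exceeds a given size, [8] studies online CPD under contamination, and [9] examines how a deviation in one parameter interferes with detecting a deviation in another. To our knowledge, the size of jump that arbitrary small fluctuations can hide in a linear system has not been determined.

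Our contributions are the following.

- We prove a second-order, finite-sample bias bound for least squares on an arbitrarily time-varying system (Theorem 1). The bias term does not depend on the dimension. No stability margin, mixing condition or slow variation is assumed.
- We deduce false and true alarm guarantees for a two-window detector (Theorem 2).
- We prove a matching lower bound for all detectors with delay up to nearly $\beta$ (Theorem 3), and show that state-dependent fluctuations hide much larger jumps (Proposition 1).

## 2 Mathematical Notation and Terminology

A prime denotes the transpose. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $|a|_{P^{-1}}^2=a'P^{-1}a$. The $i$-th coordinate of $x$ is $x^{(i)}$, and $e_i$ is the $i$-th basis vector. The interval $[s,t)$ consists of integers. Total variation distance is denoted by $\mathrm{TV}$. The letters $C$ and $c$ stand for positive absolute constants, whose values may change between occurrences.

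## 3 Problem formulation and algorithm

We study the system

$$x_{k+1}=A_kx_k+B_ku_k+w_k=\Theta_kz_k+w_k, \tag{1}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$, $z_k=[x_k'\ u_k']'\in\mathbb R^d$ and $d=n+p$. The matrices $\Theta_k=[A_k\ B_k]$ are deterministic and unknown. The vectors $u_k,w_k$ are standard Gaussian, $x_0$ is Gaussian (possibly constant), and all of these are independent. Known noise levels $\sigma_w,\sigma_u$ reduce to this case by a change of units, which replaces $B_k$ by $(\sigma_u/\sigma_w)B_k$.

Fix a window length $N$, divisible by 4.

**Assumption 1.** $\mathbb E|z_k|^2\le\beta$ for all $k$.

This is the moment assumption of [1] with the input included. It implies $\beta\ge d$.

**Assumption 2.** There is a nominal sequence $\Theta_k^\circ$ such that, for all $s\geq 0$,
$$\frac1N\sum_{k\in[s,s+N)}\|\Theta_k-\Theta_k^\circ\|^2\le\epsilon^2 .$$

**Definition 1.** A time $k$ is a *jump* of size $\Delta$ if $\|\Theta_k^\circ-\Theta_{k-1}^\circ\|=\Delta>0$. It is *sufficiently separated* if $k\ge4N$ and no other jump lies within $4N$ steps of it.

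The goal is to flag the jumps and ignore the fluctuations. For an error probability $\delta\in(0,1/16]$, put

$$L=\log\frac1\delta,\qquad \Lambda=\log\frac{N\beta}{\delta},\qquad \eta=\epsilon\sqrt{\beta L}.$$

For an interval $W=[s,t)$, define

$$G_W=\sum_{k\in W}z_kz_k',\qquad \hat\Theta_W=\sum_{k\in W}x_{k+1}z_k'\,G_W^{-1},\qquad \bar\Theta_W=\frac1{|W|}\sum_{k\in W}\Theta_k,$$

and the *boundary leverage* $\ell_W=z_s'G_W^{-1}z_s+z_t'G_W^{-1}z_t$. The *trimmed estimate* of a window $[s,s+N)$ is $\hat\Theta_{W_i}$, where $W_i=[s+i,s+N-i)$ and $i\in[1,N/4)$ minimizes $\ell_{W_i}$. With $C_0$ the absolute constant from Theorem 1, the threshold is

$$\gamma=3\epsilon+2\kappa,\qquad \kappa=C_0\Big(\min\{\eta,\eta^2\}+\sqrt{\frac{d\Lambda}{N}}+\frac{d^2\Lambda}{N}\Big). \tag{2}$$

**Algorithm 1.** For $k=2N-1,2N,\dots$:

1. Observe $(x_{k+1},u_k)$.
2. Compute the trimmed estimates $\hat\Theta_k^{ref}$ of $[k-2N+1,k-N+1)$ and $\hat\Theta_k^{test}$ of $[k-N+1,k+1)$.
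3. Raise an alarm if $\|\hat\Theta_k^{ref}-\hat\Theta_k^{test}\|>\gamma$ and there was no alarm in the previous $2N-2$ steps.

**Remark 1.** The two-window comparison and the waiting rule are those of [1]. We drop the regularization, trim the windows and change the threshold. The threshold uses $\epsilon$ and $\beta$, but no bound on $\|\Theta_k\|$.

## 4 Finite Sample Analysis of Algorithm 1

Section 4.1 collects intermediate results, two of which are proved in the appendix. Section 4.2 gives the guarantees, and Section 4.3 gives the lower bounds.

Append $p$ zero rows to $\Theta_k$ to form $F_k\in\mathbb R^{d\times d}$, and let $v_k=[w_k'\ u_{k+1}']'$. Then
$$z_{k+1}=F_kz_k+v_k,$$
where $v_k$ is standard Gaussian and independent of $z_0,\dots,z_k$.

Fix a set $\mathcal T$ of $5N$ consecutive times. Let $\mathcal W$ be the family of intervals $W\subset\mathcal T$ with $N/2\le|W|\le N$ on which $\Theta_k^\circ$ is constant. It has at most $5N^2$ members. When working with one $W\in\mathcal W$, we relabel it as $[0,m)$, let $\bar F$ be the average of $F_k$ over $W$, and put $D_k=F_k-\bar F$. With $\epsilon_k=\|\Theta_k-\Theta_k^\circ\|+2\epsilon$, Assumption 2 gives, for $k\in W$,

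$$\|\bar\Theta_W-\Theta_k^\circ\|\le\sqrt2\,\epsilon,\qquad \|D_k\|\le\epsilon_k,\qquad \sum_{j\in W}D_j=0,\qquad \sum_{j\in\mathcal T}\epsilon_j^2\le45N\epsilon^2. \tag{3}$$

Let $Z,Z_+,V,R$ be the matrices with columns $z_k$, $z_{k+1}$, $v_k$, $D_kz_k$ for $k\in W$. Thus $Z_+=\bar FZ+R+V$. Write $G=ZZ'$ and $\Pi=Z'G^{-1}Z$.

### 4.1 Intermediate results

Call $(M,P)$ a *Lyapunov pair* if $P\succeq0$ and $P\succeq MPM'+I$. In that case $\Gamma=\sum_{j\ge0}M^j(M')^j$ satisfies $I\preceq\Gamma\preceq P$ and $\Gamma=M\Gamma M'+I$. Also, $(\theta M,P)$ is a Lyapunov pair for every $\theta\in[0,1]$.

The first lemma is a dissipation inequality in the sense of [10]. It says that $P^{-1}$ times the state has gain at most 2, however slow or non-normal $M$ is.

**Lemma 1.** *Let $(M,P)$ be a Lyapunov pair.*

*(a) If $a_+=Ma+r$, then $|a_+|_{P^{-1}}^2+|P^{-1}a_+-r|^2\le|a|_{P^{-1}}^2+|r|^2$. Consequently,*
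$$|P^{-1}a_+|^2\le2|a|_{P^{-1}}^2-2|a_+|_{P^{-1}}^2+4|r|^2. \tag{4}$$

*(b) If $a_0=0$ and $a_{k+1}=Ma_k+r_k$, then $\sum_{k\le m}|P^{-1}a_k|^2\le4\sum_{k<m}|r_k|^2$.*

*(c) For every matrix $H$ and unit vector $b$, $\sum_{j\ge0}|H\Gamma(M')^jP^{-1}b|^2\le2\operatorname{tr}(HPH')$.*

*Proof.* Let $y=P^{-1}a_+$. Then
$$2y'Py-2y'r=2y'Ma\le|a|_{P^{-1}}^2+y'MPM'y\le|a|_{P^{-1}}^2+y'Py-|y|^2.$$
Rearranging gives the first claim, and $|y|^2\le2|y-r|^2+2|r|^2$ gives (4). Summing (4) gives (b).

For (c), let $h'$ be a row of $H$ and put $a_j=M^j\Gamma h$. This row contributes at most $\sum_{j\ge 0}|P^{-1}a_j|^2$. By (a) with $r=0$, the terms with $j\ge1$ sum to at most $|a_0|_{P^{-1}}^2$. The term $j=0$ obeys the same bound because $P\succeq I$. Finally, $|a_0|_{P^{-1}}^2\le h'\Gamma h\le h'Ph$. ∎

The next lemma gathers routine concentration bounds.

**Lemma 2.** *There is an absolute constant $C_1$ such that, if $N\ge Cd\Lambda$, then with probability at least $1-\delta/2$ every $W\in\mathcal W$ satisfies*
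$$\frac{32}{N}\operatorname{tr}G\le C_1\beta L,\quad G\succeq\frac N8I,\quad VV'\succeq\frac N4I,\quad \|R\|_F^2\le CN\eta^2,\quad \|V\Pi\|^2\le Cd\Lambda .$$

We will compare the trajectory with a time-invariant system driven by the same noise. For a deterministic Lyapunov pair $(K,P)$, define

$$\bar z_0=0,\quad \bar z_{k+1}=K\bar z_k+v_k,\qquad \Psi_W(K,P)=\sum_{k\in W}D_kz_k\bar z_k'P^{-1}, \tag{5}$$

and let $\bar\Psi_W(K,P)=\mathbb E\,\Psi_W(K,P)$. The first-order bias cancels in the following lemma.

**Lemma 3.** *Let $(M,P)$ be a Lyapunov pair with $\operatorname{tr}P\le C_1\beta L$. Let $\alpha\in(0,1]$, $\theta=(1+\alpha)^{-1/2}$ and $E=M/\theta-\bar F$. Then*
$$\|\bar\Psi_W(\theta M,P)\|\le CN\eta\Big(\eta^2+\operatorname{tr}(EPE')+\frac{\Lambda}{\alpha N}\Big)^{1/2}.$$

*Proof.* Fix a unit vector $b$. Put $F=M/\theta$, $g_j=(\theta M')^jP^{-1}b$ and $h_j=\Gamma g_j$. The identity $\Gamma=M\Gamma M'+I$ gives $g_j=h_j-Fh_{j+1}$.

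Let $\Phi_{k,j}=F_{k-1}\cdots F_{k-j}$, with $\Phi_{k,0}=I$. This is the coefficient of $v_{k-1-j}$ in $z_k$. Hence
$$\mu_k:=\mathbb E[z_k\bar z_k']P^{-1}b=\sum_{j<k}\Phi_{k,j}g_j,\qquad \sum_{j<k}\Phi_{k,j}\Phi_{k,j}'\preceq\mathbb E[z_kz_k']\preceq\beta I. \tag{6}$$
For $k\ge1$, summation by parts and $F_i-F=D_i-E$ give
$$\mu_k-h_0=\sum_{j=1}^{k-1}\Phi_{k,j-1}(D_{k-j}-E)h_j-\Phi_{k,k-1}Fh_k .$$
By the second part of (6),
$$|\mu_k-h_0|^2\le\beta\Big(2\sum_{j=1}^{k-1}\big(\epsilon_{k-j}^2|h_j|^2+|Eh_j|^2\big)+|Fh_k|^2\Big). \tag{7}$$

Lemma 1(c) with $H=I$, $E$ and $F$ gives
$$\sum_j|h_j|^2\le2\operatorname{tr}P,\qquad \sum_j|Eh_j|^2\le2\operatorname{tr}(EPE'),\qquad |Fh_k|^2\le4\theta^{2k}\operatorname{tr}P .$$
Since $\theta^{2}\le2^{-\alpha}$, the last quantity is at most $1/N$ for $k\ge k_0=\lceil C\Lambda/\alpha\rceil$. We use (7) for these $k$. For $k<k_0$ we use instead $|h_0|^2\le2\operatorname{tr}P$ and $|\mu_k|^2\le\beta\sum_j|g_j|^2\le\beta\, b'P^{-1}b\le\beta$. Summing over $k$ and using (3),
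$$\sum_{k\in W}|\mu_k-h_0|^2\le C\beta\big(k_0L+N\eta^2+N\operatorname{tr}(EPE')\big).$$

Because $\sum_kD_k=0$, we have $\bar\Psi_W(\theta M,P)b=\sum_kD_k(\mu_k-h_0)$. The Cauchy–Schwarz inequality and (3) complete the proof. ∎

The pair that we eventually use depends on the data, so the deviation from the mean must be bounded uniformly.

**Lemma 4.** *With probability at least $1-\delta/2$, for all $W\in\mathcal W$ and all Lyapunov pairs $(K,P)$ with $\operatorname{tr}P\le C_1\beta L$,*
$$\|\Psi_W(K,P)-\bar\Psi_W(K,P)\|\le C\eta\sqrt{Nd^2\Lambda}.$$

### 4.2 Main results: second-order bias, false alarms and true alarms

**Theorem 1 (Second-Order Bias).** *Let Assumptions 1 and 2 hold, and let $N\ge Cd\Lambda$. With probability at least $1-\delta$, both of the following hold.*

*(a) Every $W\in\mathcal W$ satisfies*
$$\|\hat\Theta_W-\bar\Theta_W\|\le C\Big(\min\{\eta,\eta^2\}+\sqrt{\frac{d\Lambda}N}+\frac{d^2\Lambda}N+d\,\ell_W\Big).$$

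*(b) For every window in $\mathcal W$ of length $N$, the interval $W_i$ selected by trimming satisfies $\|\hat\Theta_{W_i}-\bar\Theta_{W_i}\|\le\kappa$.*

*Proof.* We work on the events of Lemmas 2 and 4. Fix $W\in\mathcal W$ and put $\hat F=Z_+Z'G^{-1}$. The matrix $\hat\Theta_W-\bar\Theta_W$ consists of the first $n$ rows of
$$E=\hat F-\bar F=RZ'G^{-1}+VZ'G^{-1}.$$
Lemma 2 gives $\|VZ'G^{-1}\|\le C\sqrt{d\Lambda/N}$ and the first-order bound $\|RZ'G^{-1}\|\le C\eta$. Set
$$\alpha=\ell_W+\sqrt{\frac{\Lambda}{dN}},\qquad \omega^2=\eta^2+d\alpha+\frac{d^2\Lambda}N .$$
We claim that
$$\|RZ'G^{-1}\|\le C\eta\omega. \tag{8}$$
Part (a) then follows, using $\eta\omega\le\omega^2$ when $\eta\le1$ and the first-order bound otherwise. The first-order bound also proves (8) unless $\omega$ is below a small absolute constant, so we assume that it is. In particular, $\alpha\le1$.

*Step 1: the data supply a Lyapunov pair.* The residual $U=Z_+-\hat FZ$ equals $V-V\Pi+R(I-\Pi)$ and satisfies $UZ'=0$. Since $\|V\Pi\|+\|R\|\le C\omega\sqrt N\le\sqrt N/4$, we have $UU'\succeq NI/16$. Therefore
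$$\hat FG\hat F'+\frac N{16}I\preceq Z_+Z_+'\preceq G+z_mz_m'\preceq(1+\alpha)G .$$
With $\theta=(1+\alpha)^{-1/2}$, it follows that $M=\theta\hat F$ and $P=32G/N$ form a Lyapunov pair with $\operatorname{tr}P\le C_1\beta L$.

Let $r_k=(D_k-E)z_k$. Using $EZ=(R+V)\Pi$ and $\|V\Pi\|_F^2\le Cd^2\Lambda$, we obtain
$$\operatorname{tr}(EPE')=\frac{32}N\|EZ\|_F^2\le C\omega^2,\qquad \sum_{k\in W}|r_k|^2=\|R-EZ\|_F^2\le CN\omega^2. \tag{9}$$

*Step 2: splitting the trajectory.* Define $\bar z_k$ by (5) with $K=\theta M$, and let $\tilde z_k=z_k-\bar z_k$. Then
$$RZ'G^{-1}=\frac{32}N\Big(\Psi_W(\theta M,P)+\sum_{k\in W}D_kz_k(P^{-1}\tilde z_k)'\Big). \tag{10}$$
Note that $\Lambda/(\alpha N)\le d\alpha$. Lemmas 3 and 4 hold for all pairs simultaneously, so together with (9) they give $\|\Psi_W(\theta M,P)\|\le CN\eta\omega$.

*Step 3: the remainder.* We have $z_{k+1}=\hat Fz_k+r_k+v_k$ and $\hat F=\theta(1+\alpha)M$. Hence
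$$\tilde z_{k+1}=Ma_k+r_k,\qquad a_k=\theta(\tilde z_k+\alpha z_k).$$
The Cauchy–Schwarz inequality gives $|a_k|_{P^{-1}}^2\le|\tilde z_k|_{P^{-1}}^2+\alpha|z_k|_{P^{-1}}^2$. Summing (4), with $\tilde z_0=z_0$, yields
$$\sum_{k\in W}|P^{-1}\tilde z_k|^2\le3|z_0|_{P^{-1}}^2+2\alpha\sum_{k\in W}|z_k|_{P^{-1}}^2+4\sum_{k\in W}|r_k|^2\le CN\omega^2.$$
The last step uses (9), $|z_0|_{P^{-1}}^2\le N\ell_W/32$ and $\sum_k|z_k|_{P^{-1}}^2=Nd/32$. The sum in (10) therefore has norm at most $C\|R\|_F\sqrt N\omega\le CN\eta\omega$. This proves (8).

*Step 4: trimming.* Write $G_i=G_{W_i}$. The first regressor of $W_i$ lies outside $W_{i+1}$, and the regressor following $W_i$ lies in $W_{i-1}$. The matrix determinant lemma gives
$$1+\ell_{W_i}\le\frac{\det G_i}{\det G_{i+1}}\cdot\frac{\det G_{i-1}}{\det G_i}.$$
The product over $i\in[1,N/4)$ telescopes, and by Lemma 2 it is at most $(C\beta L)^{2d}$. Since $N\ge Cd\Lambda$, we get $\min_i\ell_{W_i}\le Cd\Lambda/N$. Part (b) now follows from (a). ∎

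**Theorem 2 (Probabilities of False and True Alarms).** *Under the conditions of Theorem 1, Algorithm 1 has the following properties.*

*(a) If $k\ge 2N-1$ and $\Theta^\circ$ is constant on $[k-2N+1,k+N)$, the probability of any alarm in $[k,k+N)$ is at most $\delta$.*

*(b) If $k^*$ is a sufficiently separated jump of size $\Delta>2\gamma$, the probability of an alarm in $[k^*,k^*+N)$ is at least $1-\delta$.*

*Proof.* On the event of Theorem 1, (3) shows that the trimmed estimate of each window in $\mathcal W$ is within $\sqrt2\epsilon+\kappa\le\gamma/2$ of the nominal matrix on that window. Choosing $\mathcal T\supset[k-2N+1,k+N)$ proves (a).

For (b), take $\mathcal T=[k^*-4N,k^*+N)$. The statistic is at most $\gamma$ during the $2N-2$ steps before $k^*$. At time $k^*+N-1$ it is at least $\Delta-\gamma>\gamma$. The first exceedance in $[k^*,k^*+N)$ therefore raises an alarm. ∎

### 4.3 Lower bounds for arbitrary detectors

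We hide a jump by letting the fluctuations feed a large, slow state into two other states, where it acts like correlated measurement error. This borrows from the non-identifiability of Gaussian errors-in-variables models [11]. The difficulty is that the detector sees the slow state, whereas deterministic fluctuations cannot follow it. We conceal the mismatch by randomizing their strength on every dyadic time scale.

For an integer $j\ge1$, let $j^-$ be $j$ with its lowest nonzero binary digit removed. With $H=\lceil\log_2N\rceil$, we have $\sum_{j=1}^{N-1}(j-j^-)\le NH$.

**Lemma 5.** *There is a random vector $\psi=(\psi_0,\dots,\psi_{N-1})\in[-200,200]^N$ such that, for every $f\in\mathbb R^N$,*
$$\mathrm{TV}(\psi,\psi+f)\le\frac{\pi}{200}\Big(f_0^2+H^2\sum_{j=1}^{N-1}(f_j-f_{j^-})^2\Big)^{1/2}.$$

*Proof.* Let $\zeta_j$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Put $\psi_k=100(\zeta_0+H^{-1}\sum_j\zeta_j)$, where $j$ runs over the at most $H$ nonzero members of the chain $k,k^-,k^{--},\dots$.

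Adding $f$ to $\psi$ amounts to shifting $\zeta_0$ by $f_0/100$ and each other $\zeta_j$ by $H(f_j-f_{j^-})/100$. The square root of the density has a derivative of $L^2$ norm $\pi/2$, so a shift by $h$ has squared Hellinger distance at most $\pi^2h^2/4$. Squared Hellinger distance is subadditive over products, and Hellinger distance dominates TV [12, Section 2.4]. ∎

**Theorem 3 (Jumps That Cannot Be Detected).** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $\beta\ge4d$, $N\ge L$, $N\log^3N\le c\beta$ and $\epsilon^2\log(N/\delta)\le1$. Let $k^*\ge4N$ and*
$$0<\Delta\le c\Big(\epsilon+\min\{\eta,\eta^2\}+\sqrt{L/N}\Big).$$
*Then no detector satisfies both of the following for all systems obeying Assumptions 1 and 2:*

*(i) if there is no jump, it raises an alarm in $[k^*,k^*+N)$ with probability at most $\delta$;*

*(ii) if there is a single jump, of size $\Delta$ at $k^*$, it does so with probability at least $1-\delta$.*

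*Proof.* Let $B_k=0$ and $S^2=\beta/2=1/(1-\rho^2)$ with $\rho>0$. The nominal state matrix is $\rho e_1e_1'$ before $k^*$ and $\rho e_1e_1'+ae_3e_2'$ from $k^*$ on, where $a\in\{0,\Delta\}$. Take $x_0\sim\mathcal N(0,\operatorname{diag}(S^2,1,\dots,1))$, so that $s_k=x_k^{(1)}$ is stationary.

If $\Delta\le\epsilon$, the constant system obeys Assumption 2 for both nominal sequences, and the claim is immediate. If $\Delta<\sqrt{L/N}$, use no fluctuations. The Kullback–Leibler divergence is then $N\Delta^2/2<L/2$, and by the Bretagnolle–Huber inequality [12] the two error probabilities sum to more than $\sqrt\delta/2\ge2\delta$. In the remaining case,
$$q:=\max\{\Delta,\Delta^2\}\le3c\eta^2 .$$

*Step 1: a large slow state.* Choose $\bar s$ so that $\mathcal E=\{|s_{k^*-1}|\ge\bar s\}$ has probability $8\delta$. Gaussian tail bounds give $\bar s^2\ge\beta L/C$, and $\mathbb E[s_k^2\mid\mathcal E]\le C\bar s^2$ for $k\ge k^*-1$. Since $1-\rho\le S^{-2}$, for these $k$ and all $\tau\le N$,
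$$\mathbb E[(s_{k+\tau}-s_k)^2\mid\mathcal E]\le\tau+C\bar s^2\tau^2/S^4\le C\tau\bar s^2/\beta. \tag{11}$$
Moreover, $\rho^{-j}s_{k^*-1+j}$ is a martingale in $j$, and $\rho^N\ge3/4$. Kolmogorov's maximal inequality gives
$$\mathbb P\Big(\min_{k\in[k^*,k^*+N)}|s_k|<\bar s/2\ \Big|\ \mathcal E\Big)\le CN/\beta. \tag{12}$$

*Step 2: priors on the fluctuations.* Define
$$Q_a=\begin{bmatrix}1&0\\a&1\end{bmatrix},\qquad J=Q_\Delta Q_\Delta'-I=\begin{bmatrix}0&\Delta\\\Delta&\Delta^2\end{bmatrix},\qquad T=200\begin{bmatrix}\min\{1,\Delta\}&0\\0&q+\Delta^2\end{bmatrix}.$$
Since $q\min\{1,\Delta\}=\Delta^2$, we have $0\preceq T+tJ\preceq2T$ for $|t|\le200$.

Draw $\psi$ from Lemma 5, indexed by $k\in[k^*,k^*+N)$. Given $\psi$, draw independent vectors
$$\xi_k\sim\mathcal N\big(0,\ \bar s^{-2}Q_a^{-1}(T+\psi_kJ)(Q_a^{-1})'\big).$$
Add $\xi_k^{(1)}$ to entry $(2,1)$ of $A_{k-1}$, and add $\xi_k^{(2)}$ to entry $(3,1)$ of $A_k$. All draws are independent of the initial state, inputs and noise, so this defines a prior on deterministic sequences.

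Given $\psi$, each of $\xi_k^{(1)}$, $\Delta\xi_k^{(1)}$ and $\xi_k^{(2)}$ is Gaussian with variance at most $1200q/\bar s^2\le Cc\epsilon^2$. Recall that $\epsilon^2\log N\le1$. For small $c$, with prior probability at least $7/8$, all these variables have modulus at most $1/10$ and $\sum_k|\xi_k|^2\le N\epsilon^2$. Call such a draw *admissible*. It obeys Assumption 2. It also obeys Assumption 1, because $\Delta^2\le3c\beta$ and
$$\mathbb E|z_k|^2\le1.05S^2+d+\Delta^2\le\beta .$$

*Step 3: comparing the two mixtures.* The data available by time $k^*+N-1$ consist of the path $s$, independent standard Gaussian variables, and the pairs
$$y_k=\begin{bmatrix}x_k^{(2)}\\x_{k+1}^{(3)}\end{bmatrix}=Q_a\begin{bmatrix}w_{k-1}^{(2)}+s_{k-1}\xi_k^{(1)}\\w_k^{(3)}+s_k\xi_k^{(2)}\end{bmatrix},\qquad k\in[k^*,k^*+N).$$
Condition on $\mathcal E$, and replace $s_{k-1}$ by $s_k$ in this formula. Given $s$ and $\xi$, the Kullback–Leibler divergence between the two versions is $\frac12\sum_k(s_k-s_{k-1})^2(\xi_k^{(1)})^2$. Its mean is at most $CN/\beta$, by (11) and $\mathbb E(\xi_k^{(1)})^2\le400/\bar s^2$. By Pinsker's inequality, the replacement changes each mixture by at most $C\sqrt{N/\beta}$ in TV.

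Put $f_k=\bar s^2/s_k^2$. After the replacement, given $s$ and $\psi$, the $y_k$ are independent centered Gaussian vectors with covariance
$$I+f_k^{-1}(T+\psi_kJ)\quad\text{if }a=0,\qquad I+f_k^{-1}\big(T+(\psi_k+f_k)J\big)\quad\text{if }a=\Delta .$$
Given $s$, the two mixtures are therefore within $\mathrm{TV}(\psi,\psi+f)$ of each other.

Outside the event in (12), $f_k$ equals $\min\{4,\bar s^2/s_k^2\}$, which is a $(16/\bar s)$-Lipschitz function of $s_k$. Combining Lemma 5, (11), (12) and Jensen's inequality, the distance between the original mixtures, conditional on $\mathcal E$, is at most
$$\frac{\pi}{200}\Big(16+\frac{CNH^3}{\beta}\Big)^{1/2}+C\sqrt{\frac N\beta}\le\frac14 .$$

*Step 4: conclusion.* Restricting each prior to admissible draws changes each conditional mixture by at most $1/8$ in TV and leaves the law of $s$ unchanged. Conditional on $\mathcal E$, the two average error probabilities of any test thus sum to at least $1/2$. Unconditionally they sum to at least $4\delta$, so (i) or (ii) fails. ∎

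State-dependent changes are raised as a future direction in [1]. For them, the second-order law is false.

**Proposition 1.** *Suppose that $\Theta_k$ may depend on $z_0,\dots,z_k$, with Assumption 2 holding almost surely. Under the remaining conditions of Theorem 3, its conclusion holds for every $0<\Delta\le c\eta$.*

*Proof.* Use the same nominal systems, with no fluctuations when $a=0$. When $a=\Delta$, add $-\Delta(x_k^{(2)}/s_k)e_3e_1'$ to $A_k$ for $k\ge k^*$. Stop permanently as soon as doing so would push the cumulative squared norm above $N\epsilon^2$. Assumption 2 holds by construction, and $\mathbb E|z_k|^2\le S^2+d+\Delta^2\le\beta$.

Under the same noise, the two trajectories coincide until this stopping time. By (12) and Markov's inequality, with probability at least $1/2$ given $\mathcal E$, we have $|s_k|\ge\bar s/2$ and $\sum_k(x_k^{(2)})^2\le4N$ on $[k^*,k^*+N)$. The cumulative squared norm is then at most $16N\Delta^2/\bar s^2\le N\epsilon^2$. So the data coincide with probability at least $4\delta$, and the error probabilities sum to at least $4\delta$. ∎

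**Remark 2. Interpretation of Theorems 2 and 3.** Where both theorems apply, fluctuations contribute $\epsilon+\min\{\eta,\eta^2\}$ to the smallest detectable jump, up to absolute constants. This includes the dependence on $\delta$. The terms due to sampling noise agree only up to logarithmic and dimension-dependent factors.

**The effect of $\epsilon$ on the delay.** Let $\Delta\le1$. If
$$\epsilon\le c\min\Big\{\Delta,\ \sqrt{\Delta/(\beta L)}\Big\},$$
then any $N\ge C\Lambda(d/\Delta^2+d^2/\Delta)$ suffices, and the delay is logarithmic in $\beta$. The first-order bound would demand $\epsilon\le c\Delta/\sqrt{\beta L}$ instead. If $\epsilon\ge C\sqrt{\Delta/(\beta L)}$, every delay in the range of Theorem 3 fails, and that range extends to order $\beta/\log^3\beta$. This is so even if the detector knows both nominal matrices and the candidate time $k^*$.

## 5 Numerical example

The following example can be evaluated in closed form. Let $n=2$, $B_k=0$, $S^2=1/(1-\rho^2)$ and
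$$A_k=\begin{bmatrix}\rho&0\\(-1)^k\epsilon&0\end{bmatrix}.$$
The process $(x_k^{(1)},(-1)^kx_k^{(2)})$ is a stable, time-invariant Gaussian autoregression. The time averages of $x_k^{(1)}x_k^{(2)}$, $(x_k^{(2)})^2$ and $x_{k+1}^{(2)}x_k^{(2)}$ therefore converge to $0$, $1+\epsilon^2S^2$ and $-\rho\epsilon^2S^2$, respectively. Entry $(2,2)$ of every $A_k$ is zero, yet its least squares estimate converges to
$$-\frac{\rho\,\epsilon^2S^2}{1+\epsilon^2S^2}.$$
For $S=100$, the values are as follows.

| $\epsilon$ | First-order scale $\epsilon S$ | Second-order scale $\epsilon^2S^2$ | Size of limiting bias |
|---|---|---|---|
| 0.001 | 0.1 | 0.01 | 0.0099 |
| 0.003 | 0.3 | 0.09 | 0.083 |
| 0.01 | 1 | 1 | 0.50 |

The bias is far larger than $\epsilon$ and follows the second-order scale. It does not vanish as the window grows.

## 6 Conclusion

We determined how much deterministic fluctuation online change point detection can tolerate in a linear system. At fixed confidence, least squares estimates the average dynamics with a bias of order at most $\min\{\epsilon\sqrt\beta,\epsilon^2\beta\}$. For delays up to nearly $\beta$, a jump of this order can be hidden from every detector.

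We have not determined the smallest detectable jump for delays much longer than $\beta$. Theorems 1 and 2 still apply there, and Section 5 shows that least squares stays biased, but another detector might gain by waiting for times when the state is small. Non-Gaussian noise and adaptation to unknown $\epsilon$ and $\beta$ also remain open.

## Appendix

### A.1 Auxiliary results

We use the following standard facts [13], for $t\ge1$ and a standard Gaussian vector $\xi$.

- **(G1)** A Gaussian vector $Y$ with any mean satisfies $|Y|^2\le Ct\,\mathbb E|Y|^2$ with probability at least $1-e^{-t}$. With the same probability, $|\xi|^2\le C(\dim\xi+t)$.
- **(G2)** A $d\times m$ standard Gaussian matrix with $m\ge d$ has least singular value at least $\sqrt m-\sqrt d-\sqrt{2t}$ with probability at least $1-2e^{-t}$.
- **(G3)** (Hanson–Wright.) $|\xi'X\xi-\operatorname{tr}X|\le C(\|X\|_F\sqrt t+\|X\|t)$ with probability at least $1-2e^{-t}$.

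We also use the matrix form of the self-normalized bound of [14].

**Lemma 6** ([1, Lemma 7]). *Let $\mu_k\in\mathbb R^d$ be predictable, and let $v_k\in\mathbb R^d$ be standard Gaussian given the past. For sums over a fixed interval, put $\Sigma=I+\sum_k\mu_k\mu_k'$. With probability at least $1-\delta'$,*
$$\Big\|\Sigma^{-1/2}\sum_k\mu_kv_k'\Big\|^2\le\frac{32}9\Big(\log\frac{9^d}{\delta'}+\frac12\log\det\Sigma\Big).$$

### A.2 Proof of Lemma 2

Apply (G1) with $t=CL$ to the stacked vectors $(z_k)$, $(F_kz_k)$ and $(\epsilon_kz_k)$, $k\in\mathcal T$. Their mean squared norms are at most $5N\beta$, $5N\beta$ and $45N\epsilon^2\beta$. This gives the bounds on $\operatorname{tr}G$ and $\|R\|_F$ for all $W$ at once.

By (G2) and a union bound, $\sum_kv_kv_k'\succeq NI/4$ over every $N/2-1$ consecutive times in $\mathcal T$. This gives the bound on $VV'$.

Apply Lemma 6 with $\delta'=c\delta/N^2$ on every subinterval of $\mathcal T$, both for $\mu_k=z_k$ and for $\mu_k=F_kz_k$. By the first paragraph, each right-hand side is at most $Cd\Lambda$. For a unit vector $y$, put $a=\sum_{k<m-1}(y'F_kz_k)^2$. Then
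$$y'Gy\ge\sum_{k<m-1}(y'F_kz_k+y'v_k)^2\ge a-2\sqrt{Cd\Lambda(1+a)}+\frac N4\ge\frac N4-1-Cd\Lambda\ge\frac N8 .$$
Finally, $I+G\preceq2G$, so $\|V\Pi\|^2=\|G^{-1/2}ZV'\|^2\le Cd\Lambda$. ∎

### A.3 Proof of Lemma 4

If $\epsilon=0$, then $\Psi_W=0$, so assume $\epsilon>0$. Let $Y=(\epsilon_kz_k)_{k\in\mathcal T}$ and $v=(v_k)_{k\in\mathcal T}$. Put $\sigma^2=45N\epsilon^2\beta$, so that $\mathbb E|Y|^2\le\sigma^2$.

For unit vectors $a,b$,
$$a'\Psi_W(K,P)b=\sum_{k\in W}(a'D_kz_k)(b'P^{-1}\bar z_k)=Y'Xv$$
for a deterministic matrix $X=X(W,a,b,K,P)$. By (3) and Lemma 1(b), $\|X\|\le2$.

*Reduction to a finite family.* On the pairs considered, $\|K^j\|^2\le C_1\beta L$ for all $j$, and $P\succeq I$. Hence
$$\|K^j-\tilde K^j\|\le jC_1\beta L\|K-\tilde K\|,\qquad \|P^{-1}-\tilde P^{-1}\|\le\|P-\tilde P\|.$$
For each $W$, the matrix $X$ is thus a function of at most $4d^2$ real parameters, with range and Lipschitz constant polynomial in $N\beta L$. The family of all $X$ therefore contains a $(Nd)^{-1/2}$-net of size at most $e^t$, where $t=\lceil Cd^2\Lambda\rceil$.

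By (G1), outside an event of probability $\delta/8$, we have $|Y|\le C\sigma\sqrt L$ and $|v|\le C\sqrt{NdL}$. Passing to the net then changes $Y'Xv$ and its mean by at most $C\sigma L\le C\sigma\sqrt{Lt}$.

*Bound on the net.* Write $Y=\mu+T\xi$, where $\xi$ is standard Gaussian and contains $v$ as a subvector, and pad $X$ with zero columns. Then $|\mu|^2+\|T\|_F^2\le\sigma^2$. Let $\Pi_1$ project onto the $t$ leading right singular vectors of $T$, or onto the whole space if its dimension is smaller. Put $\Pi_2=I-\Pi_1$ and $\xi_i=\Pi_i\xi$. Then $\|T\Pi_2\|\le\sigma/\sqrt t$, and
$$Y'X\xi=Y'X\xi_1+(\mu+T\xi_1)'X\xi_2+\xi_2'T'X\xi_2 .$$
Outside another event of probability $\delta/8$, we have $|\xi_1|\le C\sqrt t$ and $|\mu+T\xi_1|\le C\sigma\sqrt L$. We treat the three terms in turn.

- The first term is at most $C\sigma\sqrt{Lt}$ in modulus for all $X$, and its mean is at most $2\sigma\sqrt t$ in modulus.
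- Given $\xi_1$, the second term is centered Gaussian with variance at most $C\sigma^2L$. Its modulus exceeds $C\sigma\sqrt{Lt}$ with probability at most $2e^{-2t}$.
- By (G3), the third term differs from its mean by more than $C\sigma\sqrt t$ with probability at most $2e^{-2t}$.

A union bound over the net costs $4e^{-t}\le\delta/4$. Since $\sigma\sqrt{Lt}\le C\eta\sqrt{Nd^2\Lambda}$, the lemma follows. ∎
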